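# Gross substitution, piecewise linearity, and three-good sections

Claude

*Autonomous unpublished manuscript*

## Abstract

Danilov, Koshevoy and Lang characterized the concave polyhedral functions that have the gross-substitutes property on every box (bGS-functions) by a condition on all cells of their parquets, and proved that these functions are submodular. We show that only the tangent spaces of cells of codimension at most two in the domain need to be inspected. If the domain has full dimension, it suffices to test three goods at a time, and one inequality extending submodularity characterizes the class. Concave polyhedral bGS-functions can be recognized in polynomial time from their rational affine pieces and constraints.

We then remove concavity. On a product of real and integer intervals, a continuous piecewise linear function is bGS if and only if its three-good sections are. This covers every multi-unit valuation on an integer box. For smooth concave functions, no bounded number of goods suffices.

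## 1. Introduction

The gross-substitutes (GS) property of Kelso and Crawford [11] concerns all goods at once. On the Boolean cube it nevertheless has a local description. Reijnierse, van Gellekom and Potters [17] proved that it amounts to submodularity together with an inequality for triples of goods. There the property coincides with M♮-concavity [7], and M♮-concave functions on the integer lattice also admit local exchange criteria [15,16].

Outside the Boolean cube, gross substitution is weaker than M♮-concavity, because goods need not replace each other one for one [5,14]. The basic result for this wider class is due to Danilov, Koshevoy and Lang [5, Theorem 2]. For a concave polyhedral function $F$, three conditions are equivalent: GS holds on every box, all cells of the parquet are quasi-polymatroids, and the conjugate $F^*$ is supermodular. They imply that $F$ is submodular, but the converse fails.

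Later work describes substitutes by indirect utility [1,14], by edge directions [2], and by bidding languages [3]. Chen and Li [4] and Galichon and his coauthors [8,9] treat non-polyhedral concave functions, and Léger and Sylvestre [12] treat Banach lattices. In particular, [8] shows that supermodularity of $F^*$ is equivalent to an exchange property for arbitrary pairs of bundles. In these criteria the quantities of all goods may vary together. We know of no earlier criterion for this class that varies only a bounded number of them. For general concave functions, testing sections with boundedly many goods cannot work (Example 2).

We show that piecewise linearity makes such a test possible. Consider the *splitting inequality*

$$F(x+ae_i+be_j)+F(x+ce_k)\le \max_{0\le s\le c}\big[F(x+ae_i+se_k)+F(x+be_j+(c-s)e_k)\big], \tag{1}$$

where $i,j,k$ are distinct goods and $a,b,c\ge0$. For $c=0$ it is submodularity in $i$ and $j$. On the Boolean cube, the case $a=b=c=1$ is the triple inequality of [17].

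Our first result (Theorem 1) sharpens the theorem of [5]. The condition on the parquet is needed only in codimensions zero, one and two. When the domain has full dimension, gross substitution on boxes is equivalent to (1), so the submodularity conclusion of [5] is strengthened to a characterization. Theorem 1 also yields a pairwise test for sums and a polynomial recognition algorithm. For generalized polymatroids, such an algorithm was given by Frank, Király, Pap and Pritchard [6].

Our second result (Theorem 2) dispenses with concavity. The three-good test is valid for every continuous piecewise linear function on a product of real and integer intervals. For pseudo-concave discrete functions, [5, Corollary 4] gives necessary conditions for gross substitution on boxes. We obtain necessary and sufficient conditions for all discrete functions on integer boxes. Section 7 shows the limits of these results.

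## 2. Piecewise linear functions and gross substitution

Let $I$ be a set of $n$ goods. The results involving three goods assume $n\ge3$. Bundles and prices are vectors in $\mathbb R^I$, with basis $(e_i)$, and $\mathbb R^S$ is the coordinate subspace of $S\subset I$. Functions take values in $\mathbb R\cup\{-\infty\}$ and have non-empty domains. Following [5], put

$$F^*(p)=\inf_x\{p(x)-F(x)\},\qquad \partial^*F(p)=\operatorname{Argmax}(F-p).$$

We call $\partial^*F(p)$ a *demand set*. If $F$ is concave and polyhedral, its non-empty demand sets are the *cells* of a polyhedral subdivision of $\operatorname{dom}F$, the *parquet*. A function is *submodular* if $F(x\vee y)+F(x\wedge y)\le F(x)+F(y)$, and *supermodular* if the reverse inequality holds.

A *box* is a product of compact intervals, some of which may be points. The smallest box containing $x$ and $y$ is $B(x,y)$. The function $F|B$ equals $F$ on $B$ and $-\infty$ elsewhere. We consider only boxes that meet $\operatorname{dom}F$.

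**Definition 1.** A function $F$ is *GS* if, for all $p$, $i$, $\varepsilon>0$ and $x\in\partial^*F(p)$, some $y\in\partial^*F(p+\varepsilon e_i)$ satisfies $y_j\ge x_j$ for all $j\ne i$. It is *bGS* if $F|B$ is GS for every box $B$.

A *section* of $F$ is its restriction to $x+\mathbb R^S$, where $x\in\operatorname{dom}F$, viewed as a function of the goods in $S$. Sections of bGS-functions are bGS.

A vector is *intolerant* if it has at most one positive and at most one negative coordinate. Call a subspace *admissible* if it is spanned by intolerant vectors. The tangent space $T(P)$ of a polyhedron $P$ is the span of $P-P$. A *quasi-polymatroid* is a polyhedron all of whose faces have admissible tangent spaces.

**Theorem A** ([5, Theorems 1 and 2]). *For a concave polyhedral function $G$, the following are equivalent: $G$ is bGS; every cell is a quasi-polymatroid; $G^*$ is supermodular. These conditions imply that $G$ is submodular. If $\operatorname{dom}G$ is bounded, they are also equivalent to $G$ being GS.*

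**Definition 2.** A function $F$ is *piecewise linear* if, for every box $B$, the set $B\cap\operatorname{dom}F$ is a finite union of polytopes on each of which $F$ is affine. Its domain is *rectangular* if it is a product $\prod_i X_i$, where each $X_i$ is a closed real interval (a *divisible* good) or an interval of integers (an *indivisible* good).

A piecewise linear function is continuous on its domain. Concave polyhedral functions are piecewise linear. So are all *discrete* functions, that is, functions with domain in $\mathbb Z^I$.

For piecewise linear $F$, let $F_B$ be the least concave majorant of $F|B$. It is polyhedral and has the same conjugate as $F|B$. Its cells are the convex hulls of the demand sets of $F|B$.

A *witness* is a pair $x,y$ in a collinear demand set of some $F|B$ such that $x-y$ is not intolerant. It is then also a witness for the section through $x$ along the support of $x-y$.

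**Proposition 1.** *For a piecewise linear function $F$, the following are equivalent:*

1. *$F$ is bGS;*
2. *for every box $B$, all cells of $F_B$ are quasi-polymatroids;*
3. *for every box $B$, the function $(F|B)^*$ is supermodular;*
4. *$F$ has no witness.*

*They imply that $F$ is submodular.*

**Proof.** Theorem A gives 2 ⇔ 3. The tangent space of a polytope is spanned by its edges, so 2 ⇔ 4. The GS property passes from $F|B$ to $F_B$ by taking convex combinations, so Theorem A gives 1 ⇒ 2.

Assume 2. Let $x\in\partial^*(F|B)(p)$ and $p'=p+\varepsilon e_i$. Choose $y\in\partial^*(F|B)(p')$ nearest to $x$ in the $\ell_1$-norm, and put $G=F_{B(x,y)}$. Then $x\in\partial^*G(p)$ and $\partial^*G(p')=\{y\}$. Since $G$ is GS, $y_j\ge x_j$ for $j\neq i$. This proves 1.

Finally, $F$ agrees with the submodular function $F_{B(x,y)}$ at the vertices of $B(x,y)$. These include $x$, $y$, $x\vee y$ and $x\wedge y$. ∎

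The boxes in assertion 3 are needed. The discrete function $\min(2x_1+4x_2+6x_3,12)$ on $\mathbb Z_+^3$ from [5, Example 6] has a supermodular conjugate. However, $(1,1,1)$ and $(0,3,0)$ form a witness in the box they span, at the price $(1,2,3)$.

## 3. Elimination of goods and submodularity

In this section $F$ is either concave polyhedral, or piecewise linear with a rectangular domain. Given a box $B$, a price $p$ and $S\subset I$, we *eliminate* the goods in $S$ by setting

$$F^S(x_{I\setminus S})=\max_{x_S}\Big\{(F|B)(x)-\sum_{k\in S}p_kx_k\Big\}.$$

The notation suppresses $B$ and $p$. A statement about all eliminations refers to all choices of both. In the Boolean case, the idea of detecting complementarity by letting goods be bought and then testing submodularity appears in [13].

We shall use the following immediate consequence of submodularity:

(†) If $z\le z'$ lie in a demand set of a submodular function, so does every vertex of $B(z,z')$.

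**Lemma 1.** *The function $F^S$ is of the same kind as $F$, and it is bGS if $F$ is. Moreover, $F$ is bGS if and only if all eliminations that leave two goods are submodular.*

**Proof.** The subgraph of $F^S$ is a linear image of that of $F|B$. This preserves the concave polyhedral class. In the rectangular case the image is a finite union of polyhedra, and $F^S$ is continuous because the maximum is taken over a fixed compact set. Hence $F^S$ is piecewise linear.

The conjugate of a box restriction of $F^S$ is obtained from the conjugate of a box restriction of $F$ by fixing the prices in $S$. By Proposition 1, if $F$ is bGS, then $F^S$ is bGS and therefore submodular.

Conversely, let $x,y$ be a witness, with $x_i>y_i$ and $x_j>y_j$. Eliminate the other goods using the box and price of this witness. The resulting function has a demand set that contains two points and lies on a line of positive slope. By (†), it is not submodular. ∎

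**Lemma 2.** *Suppose the domain is rectangular. Then all three-good sections of $F$ are bGS if and only if all eliminations of a single good are submodular.*

**Proof.** A finite function on a product of chains is submodular exactly when all its two-variable sections are [18]. The two-variable sections of the functions $F^{\{k\}}$ are the eliminations of $k$ from three-good sections of $F$. Apply Lemma 1 to these sections. ∎

**Lemma 3.** *Suppose that $F$ is concave in each good separately, as a sequence when the good is indivisible. If its three-good sections are bGS, then (1) holds.*

**Proof.** We may assume that the left side $L$ of (1) is finite. For $0\le s\le c$ put
$$g_1(s)=F(x+ae_i+se_k),\qquad g_2(s)=F(x+be_j+se_k).$$
In the section along $\{i,j,k\}$, eliminate $k$ over $[x_k,x_k+c]$ at price $t$. The result is submodular, so

$$L-tc\le\max_s\{g_1(s)-ts\}+\max_s\{g_2(s)-ts\}=\max_r\{g(r)-tr\},$$

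where $g(r)=\max_{s+s'=r}\{g_1(s)+g_2(s')\}$. The convolution $g$ is a concave polyhedral function or a concave sequence. Adding $tc$ and taking the infimum over $t$ therefore gives $L\le g(c)$, which is (1). ∎

## 4. Parquets in codimension two

An *elementary vector* of a subspace is a non-zero vector with inclusion-minimal support. The rows of a reduced echelon basis are elementary, so elementary vectors span the subspace.

**Lemma 4.** *A subspace $L$ is admissible if and only if all its elementary vectors are intolerant. In that case $L\cap\mathbb R^S$ is admissible for every $S$.*

**Proof.** Let $L$ be spanned by intolerant vectors. Join $i$ and $j$ whenever one of them has support $\{i,j\}$. On a connected component $K$, the vectors of a spanning tree span a hyperplane of $\mathbb R^K$ with a strictly positive normal. Thus $L$ is a direct sum over the components, each summand being this hyperplane or all of $\mathbb R^K$. The elementary vectors of either kind of summand are intolerant.

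The converse holds because elementary vectors span. The last assertion holds because elementary vectors of $L\cap\mathbb R^S$ are elementary in $L$. ∎

Both of our theorems rest on the next lemma.

**Lemma 5.** *Let $G$ be concave polyhedral, with $d=\dim\operatorname{dom}G$. Let $C$ be a cell of dimension less than $d$ such that $T(C)$ is not admissible, while $T(C')$ is admissible for every cell $C'$ having $C$ as a facet. Then $\dim C\ge d-2$. Furthermore, every non-intolerant elementary vector of $T(C)$ is a sum of two intolerant vectors.*

**Proof.** Put $T=T(C)$. Let $v$ be a non-intolerant elementary vector of $T$, with support $S$. Then $T\cap\mathbb R^S=\mathbb Rv$.

Let $C'$ have $C$ as a facet. The space $T(C')\cap\mathbb R^S$ has dimension at most two and contains $v$. It is admissible by Lemma 4, so it is a plane spanned by two intolerant vectors. Hence

$$v=u+u',\qquad T(C')=T+\mathbb Ru=T+\mathbb Ru', \tag{2}$$

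where $u,u'\in\mathbb R^S$ are intolerant and linearly independent. In particular, $|S|\le4$.

The cell $C$ is a face of a $d$-dimensional cell. Modulo $T$, the tangent cone of that cell along $C$ is pointed, and its extreme rays come from cells $C'$ as above. Thus the spaces $T(C')$ together span $T(\operatorname{dom}G)$.

If $|S|\le3$, all these spaces lie in $T+\mathbb R^S$, whose dimension is at most $\dim T+2$.

If $|S|=4$, then $u$ and $u'$ have disjoint supports, and each has one positive and one negative coordinate. So $v$ has two positive and two negative coordinates, and $\{u,u'\}$ is determined by a matching between them. There are two such matchings. By (2), there are at most two spaces $T(C')$, and again $d\le\dim T+2$. ∎

**Theorem 1.** *Let $F$ be a concave polyhedral function, with $d=\dim\operatorname{dom}F$. The following are equivalent:*

1. *$F$ is bGS, or equivalently $F^*$ is supermodular;*
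2. *every cell of dimension at least $d-2$ has an admissible tangent space;*
3. *$T(\operatorname{dom}F)$ is admissible, and every section with at most four goods is bGS.*

*If $d=n$, they are also equivalent to each of the following:*

4. *every three-good section is bGS;*
5. *inequality (1) holds for all $x\in\mathbb R^I$, all distinct $i,j,k$, and all $a,b,c\ge0$.*

**Proof.** Assertion 1 implies the others, by Theorem A and Lemma 3.

Suppose 1 fails. By Theorem A, some cell has a non-admissible tangent space. Choose such a cell $C$ of largest dimension. If $\dim C=d$, then 2 and 3 fail. This case cannot occur when $d=n$, since $\mathbb R^I$ is admissible.

Otherwise Lemma 5 applies. It gives $\dim C\ge d-2$, so 2 fails. Let $v$ be a non-intolerant elementary vector of $T(C)$, with support $S$. Take $y$ in the relative interior of $C$, and scale $v$ so that $y+v\in C$. The set $C\cap(y+\mathbb R^S)$ is a demand set of the section along $S$, and it lies on the line $y+\mathbb Rv$. So this section has the witness $y,y+v$. Since $|S|\le4$, assertion 3 fails.

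Now let $d=n$. Then $T(C)$ has codimension at most two, and
$$1=\dim\big(T(C)\cap\mathbb R^S\big)\ge|S|-2.$$
Thus $|S|\le3$, and 4 fails.

Being a sum of two intolerant vectors, $v$ cannot have three coordinates of the same sign. After interchanging the two points of the witness if necessary, we have $v=ae_i+be_j-ce_k$ with $a,b>0$ and $c\ge0$. Suppose (1) holds at $x=y-ce_k$. The two bundles on its left lie in $C$, and the two on its right have the same sum. For a maximizing $s$, the latter must therefore lie in $C$ too. Then $ae_i-(c-s)e_k$ is a non-zero vector of $T(C)$ with support strictly inside $S$. This is impossible, so 5 fails. ∎

Call a cell of dimension $n-1$ a *wall*, whether it lies in the interior or on the boundary of the domain.

**Corollary 1.** *A concave polyhedral function with a full-dimensional domain is bGS if and only if:*

- *every wall has a non-negative normal; and*
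- *whenever two non-parallel walls with normals $g,h$ share a cell of dimension $n-2$, the ratio $g_i:h_i$ takes at most two values over the goods with $(g_i,h_i)\ne(0,0)$.*

**Proof.** A hyperplane is admissible exactly when it has a non-negative normal. Every cell of dimension $n-2$ lies in two non-parallel walls, and its tangent space is $\ker g\cap\ker h$. Three different ratios give an elementary vector of this space with three non-zero coordinates. If $g,h\ge0$ and there are only two ratios, the space is defined by two non-negative functionals with disjoint supports, so it is admissible. Apply Lemma 4 and Theorem 1. ∎

Sums of GS-functions need not be GS [5, Example 4]. Concave functions of the totals $\sum_{i\in A}x_i$ can be added when the sets $A$ form a laminar family, and laminarity is a condition on pairs. A pairwise test turns out to work for general polyhedral summands.

**Corollary 2.** *Let $F_1,\dots,F_m$, $m\ge2$, be concave polyhedral functions whose domains have a common interior point. If $F_r+F_s$ is bGS for all $r\ne s$, then $F=\sum_rF_r$ is bGS. The converse holds when all $F_r$ are finite everywhere.*

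**Proof.** For concave polyhedral $G$, let $T_x(G)$ be the tangent space of the cell containing $x$ in its relative interior. It consists of the vectors $u$ such that $G$ is affine on $[x-\varepsilon u,x+\varepsilon u]$ for small $\varepsilon>0$. Therefore $T_x(F)=\bigcap_rT_x(F_r)$. An intersection of codimension at most two is already the intersection of two of its terms, so it equals some $T_x(F_r+F_s)$. Theorem 1 gives the first assertion.

For the converse, let $C$ be a cell of $F_r+F_s$. Near a generic point $x$ of $C$, all summands are affine on $C$. Hence $T(C)=T_x(F)$, which is admissible. ∎

A parquet can have exponentially many edges relative to its description. The number of cells of codimension at most two is polynomial.

**Corollary 3.** *Let $F$ be given as a minimum of finitely many rational affine functions on a polyhedron defined by rational inequalities. One can decide in polynomial time whether $F$ is bGS. In particular, one can decide in polynomial time whether a rational linear system defines a quasi-polymatroid.*

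**Proof.** The data describe the subgraph of $F$ by $M$ linear inequalities. The cells in assertion 2 of Theorem 1 are projections of faces of the subgraph that lie in the graph and have codimension at most three. Each such face is obtained by making at most three inequalities tight.

For each of these $O(M^3)$ choices, linear programming finds whether the face is non-empty and which inequalities are tight throughout it. This determines its affine hull and whether it lies in the graph. Compute a reduced echelon basis of the projected tangent space. By Lemma 4, the space is admissible exactly when all the basis vectors are intolerant. ∎

## 5. Discrete functions

Theorem 1 does not apply directly to a discrete function $f$, because a section of $f_B$ need not be the concave majorant of a section of $f$. We use a shortest witness instead, in the spirit of the minimal-counterexample proof of the local exchange theorem in [15].

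**Proposition 2.** *Let $f$ be a discrete function.*

(a) *If its domain is rectangular, $f$ is bGS if and only if its three-good sections are.*

(b) *For an arbitrary domain, $f$ is bGS if and only if its sections with at most four goods are bGS, and so is the function equal to $0$ on $\operatorname{dom}f$ and $-\infty$ elsewhere.*

**Proof.** The conditions on sections are necessary. So is the condition on the domain, by Proposition 1, since every edge of $\operatorname{dom}f_B$ is a union of one-dimensional cells of $f_B$.

Suppose $f$ has a witness. Choose one, $x,y$, of least $\ell_1$-length, and put $G=f_{B(x,y)}$. The segment $C=[x,y]$ is a cell of $G$.

The endpoints of any non-intolerant edge of this parquet form a witness. By minimality they are opposite vertices of $B(x,y)$, so the edge has the same midpoint as $C$. It therefore equals $C$. Consequently, in every two-dimensional cell containing $C$, all the other sides are intolerant. They span its tangent space. Thus Lemma 5 applies to $C$ unless $\operatorname{dom}G=C$.

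In (a), $\operatorname{dom}G=B(x,y)$, whose dimension is the size of the support of $x-y$. Lemma 5 bounds this dimension by three, so a three-good section has a witness.

In (b), if $\operatorname{dom}G=C$, then $x,y$ is a witness for the indicator of the domain. Otherwise Lemma 5 shows that $x-y$ has at most four non-zero coordinates. ∎

## 6. Functions on rectangular domains

We now allow divisible and indivisible goods together, without concavity in either.

**Theorem 2.** *Let $F$ be piecewise linear with a rectangular domain. The following are equivalent:*

1. *$F$ is bGS;*
2. *for every box $B$, all cells of $F_B$ are quasi-polymatroids;*
3. *for every box $B$, the function $(F|B)^*$ is supermodular;*
4. *every three-good section of $F$ is bGS;*
5. *every elimination of a single good is submodular.*

*If $F$ is concave in each good separately, they are also equivalent to:*

6. *inequality (1) holds whenever its left side is finite.*

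*In assertion 6 it suffices to take $a=1$ when $i$ is indivisible, and $b=1$ when $j$ is indivisible.*

The main step is the case of four goods.

**Lemma 6.** *Let $F$ be a piecewise linear function of four goods with a rectangular domain. If its three-good sections are bGS, then so is $F$.*

**Proof.** By Lemma 2, all eliminations of one good are submodular. Suppose that $F$ has a witness in a box $B$ at a price $p$, and replace $F$ by $F|B$. The difference vector of any witness has four non-zero coordinates.

By Proposition 2, some good is divisible; call it 2. If the other three coordinates of the difference all had the opposite sign to coordinate 2, then $F^{\{2\}}$ would violate (†). So we may assume that coordinates 1 and 2 have the same sign. As in Lemma 1, the function

$$\Phi(z)=\max_{y\in X_3\times X_4}\{F(z,y)-t(y)\},\qquad z\in X_1\times X_2, \tag{3}$$

is not submodular for $t=(p_3,p_4)$. By continuity, the same holds for all nearby $t$.

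*Step 1: choosing the price.* Cover the domain by finitely many polytopes on which $F$ is affine. Consider those faces $P$ of these polytopes on which the projection $\pi(z,y)=z$ is injective. Each is the graph of an affine map $y_P$ on $\pi(P)$. Put
$$\varphi_P(z)=F(z,y_P(z))-t(y_P(z)).$$

Every vertex of a fibre of one of the polytopes lies in such a face. Hence $\Phi(z)$ is the largest of the numbers $\varphi_P(z)$ with $z\in\pi(P)$. The maximizer in (3) is unique whenever all maximizing faces give the same $y_P(z)$.

Fix a triangulation of $X_1\times X_2$, independent of $t$, in which every $\pi(P)$ is a subcomplex. On each simplex $\sigma$, the function $\Phi$ is a maximum of affine functions, so it is convex there. If $y_P$ and $y_Q$ are different maps on $\sigma$, the identity $\varphi_P\equiv\varphi_Q$ on $\sigma$ confines $t$ to a line. Choose $t$ off these finitely many lines, with $\Phi$ still not submodular.

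Each simplex now has a relatively open dense subset on which the maximizer in (3) is unique, and on which both it and $\Phi$ are locally affine. Call the points of these subsets *regular*.

*Step 2: locating the failure.* We claim that one of two situations occurs.

**(J)** There are $a<b$ in $X_1$ and an open interval $J\subset X_2$ with the following properties:

- for $s\in J$, the maximizers $y^a(s)$ and $y^b(s)$ at $(a,s)$ and $(b,s)$ are unique;
- these maximizers, and the values $\Phi(a,s)$ and $\Phi(b,s)$, are affine in $s$;
- $\Phi(\cdot,s)$ lies strictly below its chord on $X_1\cap(a,b)$;
- the slope $\tau(s)=(\Phi(b,s)-\Phi(a,s))/(b-a)$ is strictly increasing.

**(K)** Good 1 is divisible, and near some point $\Phi$ is the minimum of two distinct affine functions that agree along a line of positive slope through that point.

If good 1 is indivisible, failure of submodularity gives $a$ and $b=a+1$ for which $\tau$ increases strictly on some interval. Shrinking the interval to regular points gives (J). The chord condition is vacuous.

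Let good 1 be divisible. The mixed distributional derivative of the continuous piecewise linear function $\Phi$ is a sum of constant multiples of length measure on its creases. One of these constants must be positive. Near an interior point of that crease,
$$\Phi(z)=\ell(z)+\lambda\max(0,\nu(z)-\mu),\qquad \lambda\nu_1\nu_2>0,$$
with $\ell$ affine. If $\lambda<0$, we have (K). If $\lambda>0$, we may take $\nu_1,\nu_2>0$. Choose short segments $\{a\}\times J$ and $\{b\}\times J$ in this neighbourhood, on opposite sides of the crease, consisting of regular points of two-dimensional simplices. They satisfy (J).

*Step 3: excluding (J).* Restrict good 1 to $[a,b]$. In the section $x_2=s$, the demand set at prices $(\tau(s),t)$ consists exactly of $(a,y^a(s))$ and $(b,y^b(s))$. Their difference must be intolerant. Thus $y^b(s)\le y^a(s)$, with equality in at least one coordinate. Since both maps are affine, one coordinate agrees throughout $J$. Call it 4, and write $y_4(s)$ for the common value.

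Suppose first that $y^a\equiv y^b$. In the section $x_1=a$, with $s$ restricted to a compact subinterval of $J$, the points $(s,y^a(s))$ form a demand set. Its direction is intolerant, so one coordinate of $y^a$ is constant. Fix that good at its constant value and eliminate the other. This gives a submodular function that agrees with $\Phi$ on $\{a,b\}\times J$ up to a constant. That contradicts the increase of $\tau$.

Hence $y^b_3(s)<y^a_3(s)$ for some $s\in J$. Take $s'>s$ in $J$ and a price $q$ with $\tau(s)<q<\tau(s')$. For a value $w$ of $(x_2,x_4)$, let $M(w)$ be the set of pairs $(x_1,x_3)$ maximizing $F-qx_1-t_3x_3$. Put $w=(s,y_4(s))$ and $w'=(s',y_4(s'))$. By (J),

$$M(w)=\{(a,y^a_3(s))\},\qquad M(w')=\{(b,y^b_3(s'))\}.$$

We use Topkis's monotonicity argument [18]. If $\Psi(r,w)$ is submodular and $r_0$ is the only maximizer of $\Psi(\cdot,w)$, then every maximizer of $\Psi(\cdot,w'')$ with $w''\ge w$ is at most $r_0$. Indeed, submodularity would make a larger maximizer optimal at $w$ too.

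Let $(\alpha,\gamma)\in M(w\vee w')$. Eliminating good 3 and comparing with $w$ gives $\alpha=a$. Eliminating good 1 and comparing with $w'$ gives $\gamma\le y_3^b(s')$. Thus $\gamma$ is an optimal quantity of good 3 when $x_1=a$ and $(x_2,x_4)=w\vee w'$.

Let $s'\downarrow s$. Then $w\vee w'\to w$, and along a subsequence $\gamma\to\bar\gamma\le y_3^b(s)<y_3^a(s)$. By continuity, $(\bar\gamma,y_4(s))$ is a second maximizer in (3) at $(a,s)$. This is a contradiction.

*Step 4: excluding (K).* Since $\Phi$ is convex on each simplex, the concave crease runs along edges of the triangulation. Choose a regular point in the interior of one of them, and restrict $(x_1,x_2)$ to a small rectangle around it. Price goods 1 and 2 by the average of the two gradients of $\Phi$, and goods 3 and 4 by $t$. Call this price $\bar p$.

The resulting demand set of $F$ is a segment, with direction $v$ satisfying $v_1,v_2>0$. Its endpoints form a witness, so all four coordinates of $v$ are non-zero. Therefore all goods are divisible, and the relative interior of the segment lies in the interior of the restricted domain.

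Take a triangulation of that domain such that $F$ is affine on its simplices and the segment is a union of edges. Let $\bar x$ be an interior point of one of these edges. For small $u$,

$$F(\bar x+u)-F(\bar x)-\bar p(u)=H(u),$$

where $H$ is finite, piecewise linear and positively homogeneous on $\mathbb R^4$. It is invariant under translation along $v$, and negative off $\mathbb Rv$.

Modulo $\mathbb R(v,0)$, the subgraph of $H$ is a finite union of polyhedral cones whose non-zero points have negative height. Its convex hull is thus a pointed polyhedral cone, and every extreme ray of the hull belongs to the subgraph itself. It follows that the least concave majorant $G$ of $H$ is polyhedral and has $\mathbb Rv$ as a cell. Every two-dimensional cell $C$ of $G$ is a half-plane bounded by $\mathbb Rv$, and $G=H$ on $C$. So $C$ is a demand set of $H$, and $(\bar x+C)\cap B'$ is a demand set of $F|B'$ for a small cube $B'$ centred at $\bar x$.

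Take a relative interior point of this demand set and fix its $k$th coordinate. We obtain a one-dimensional demand set of a three-good section, parallel to the line $T(C)\cap\{u_k=0\}$. This line must be intolerant. The four lines for $k=1,\dots,4$ cannot all coincide, since their common vectors have every coordinate zero. Hence $T(C)$ is admissible.

Lemma 5, applied to the cell $\mathbb Rv$ of $G$, now gives $1\ge4-2$. This contradiction completes the proof. ∎

**Proof of Theorem 2.** Proposition 1 gives 1 ⇔ 2 ⇔ 3, and Lemma 2 gives 4 ⇔ 5. Clearly 1 ⇒ 4.

We prove 4 ⇒ 1 by induction on $n$. The case $n=3$ is trivial, and $n=4$ is Lemma 6. Let $n\ge5$. By Lemma 6, all four-good sections of $F$ are bGS. Every three-good section of an elimination $F^{\{k\}}$ is an elimination of such a section, so it is bGS by Lemma 1. By induction, $F^{\{k\}}$ is bGS. Every elimination of $F$ that leaves two goods is a further elimination of some $F^{\{k\}}$, and is therefore submodular. Lemma 1 shows that $F$ is bGS.

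Under separate concavity, Lemma 3 gives 4 ⇒ 6. Conversely, assume 6, with unit steps $a,b$ for indivisible goods. Taking $c=0$ and adding up unit steps shows that $F$ is submodular.

Consider an elimination $F^{\{k\}}$. Let $r$ and $r'$ be optimal quantities of $k$ at $z+ae_i+be_j$ and at $z$, respectively. If $r\le r'$, apply (1) with $x=(z,r)$ and $c=r'-r$. If $r>r'$, submodularity gives

$$F(z+ae_i+be_j,r)+F(z,r')\le F(z+ae_i,r)+F(z+be_j,r').$$

In both cases the new quantities of $k$ lie between $r$ and $r'$ and have the same total. Hence

$$F^{\{k\}}(z+ae_i+be_j)+F^{\{k\}}(z)\le F^{\{k\}}(z+ae_i)+F^{\{k\}}(z+be_j).$$

Adding up unit steps again, we obtain 5. ∎

**Corollary 4.** *Let $f$ be a real-valued function on a product of integer intervals, concave in each good separately. Then $f$ is bGS if and only if*

$$f(x+e_i+e_j)+f(x+ce_k)\le\max_{s\in\{0,\dots,c\}}\big[f(x+e_i+se_k)+f(x+e_j+(c-s)e_k)\big] \tag{4}$$

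*for all distinct $i,j,k$, all integers $c\ge0$, and all $x$ for which the two bundles on the left lie in the domain.*

On the Boolean cube only $c=0$ and $c=1$ occur, and (4) is the criterion of [17].

## 7. Limits of the three-good test

**Example 1.** *Two goods do not suffice.* The function $\min(x_1+x_3,1)+\min(x_2+x_3,1)$ from [5, Example 4] is submodular, so its two-good sections are bGS. On $\mathbb R^3$ it has a one-dimensional cell with direction $(1,1,-1)$, so it is not bGS. All its walls are admissible. Thus codimension two cannot be replaced by codimension one in Theorem 1.

**Example 2.** *Piecewise linearity is needed.* Let $A$ be the symmetric $n\times n$ matrix with diagonal entries $n$, with $A_{12}=1/n$, and with all remaining off-diagonal entries $-1$. It is strictly diagonally dominant, hence positive definite. Put
$$F(x)=-\tfrac12x^{\mathsf T}A^{-1}x.$$
In a box around the origin, demand at small prices $p$ is $-Ap$. Raising $p_1$ lowers the demand for good 2, so $F$ is not bGS.

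Fix the quantity of any good $k$. The conjugate of the resulting section is quadratic, and its Hessian is minus the Schur complement $(A_{ij}-A_{ik}A_{jk}/n)_{i,j\ne k}$. The off-diagonal entries of this complement are non-positive, so the conjugate is supermodular.

Restricting the section to a box replaces its conjugate $\Gamma$ by $\max_q\{\Gamma(q)+\sum_i\psi_i(p_i-q_i)\}$, with each $\psi_i$ concave. This is a partial maximum of a supermodular function, so it is supermodular [18]. By strict concavity, demand is single-valued and equals its gradient. Hence every section with $n-1$ goods is bGS.

The example reflects a known feature of inverse M-matrices: conditions on triples of indices do not characterize them beyond order three [10].

**Example 3.** *Lower-dimensional domains require four goods.* On the hyperplane $x_1+x_2+x_3+x_4=0$, put
$$F(x)=-|x_1+x_3|-|x_1+x_4|.$$
Once any coordinate is fixed, each term depends on a single remaining coordinate. The creases of a three-good section therefore have directions $e_i-e_j$, and the section is bGS. But $\partial^*F(0)$ is the line spanned by $(1,1,-1,-1)$, so $F$ is not bGS.

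Thus four cannot be lowered to three in assertion 3 of Theorem 1, and the assumption on the domain cannot be dropped from Theorem 2. The condition on $T(\operatorname{dom}F)$ in Theorem 1 is needed as well. For $n\ge5$, every section with at most four goods of the indicator of $\mathbb R(1,\dots,1)$ has a one-point domain.

**Example 4.** *The step $c$ in (4) cannot be bounded.* For a positive integer $m$, put
$$f(x)=-(mx_1+mx_2+2x_3)^2,\qquad x\in\mathbb Z^3.$$
Among pairs of bundles with a given sum, total value decreases with the gap between their values of $mx_1+mx_2+2x_3$.

For $k\in\{1,2\}$, inequality (4) always holds. If $c=0$, it follows from submodularity. If $c\ge1$, take $j=3$ and $s=c-1$ to get equality.

For $k=3$, the gap on the left is $2|m-c|$. The smallest gap on the right is $0$ for even $c$ and $2$ for odd $c$. So for odd $m$, inequality (4) fails exactly when $c=m$. For even $m$ it always holds, and $f$ is bGS. When $m\ge4$ is even, the demand set at price zero trades one unit of good 1 for $m/2$ units of good 3. This $f$ is therefore bGS without being M♮-concave.
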